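\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\dss}{\,d\sigma(x)\,d\sigma(y)}

\title{On the logarithmic energy of Gegenbauer point processes:\\ a proof by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beltr\'an, Delgado, Fern\'andez and S\'anchez--Lara obtained three asymptotic terms of the expected logarithmic energy of the Gegenbauer determinantal point process in $[-1,1]$, for fixed parameter $\lambda>-1/2$, and its exact value for $\lambda=0$. This note gives a short proof of both statements, with the remainder $o(n)$ sharpened to $(\lambda^2-1/4)\log n+O(1)$. An integration by parts turns the logarithmic integrals into integrals of polynomials, which are evaluated by orthogonality. Neither pointwise estimates for Gegenbauer polynomials nor Selberg's integral are needed.
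\end{abstract}

\section{Introduction}

To distinct points $x_0,\ldots,x_n$ of a compact set in Euclidean space one associates the logarithmic energy
\[
\mathrm{E_{log}}(x_0,\ldots,x_n)=\sum_{i\neq j}\log\frac1{\|x_i-x_j\|}.
\]
Its minimizers, the Fekete points, are rarely known explicitly; see the monograph \cite{BHS}. Determinantal point processes (DPPs) provide random configurations of low energy \cite{AZ,BMOC}. The interval $[-1,1]$, where the minimum is known, is a natural place to measure how good these configurations are.

Fix $\lambda>-1/2$ and let $d\sigma=w\,dx$ be the probability measure in $[-1,1]$ with density
\[
w(x)=\frac{\Gamma(\lambda+1)}{\sqrt\pi\,\Gamma(\lambda+1/2)}(1-x^2)^{\lambda-1/2}.
\]
Its orthonormal polynomials $p_0=1,p_1,p_2,\ldots$, taken with positive leading coefficients, are the normalized Gegenbauer polynomials (Chebyshev polynomials if $\lambda=0$). The Gegenbauer process of $n+1$ points is the DPP with kernel $K_n(x,y)=\sum_{k=0}^np_k(x)p_k(y)$ with respect to $\sigma$, see \cite{HKPV}. By the definition of a DPP, its expected logarithmic energy is
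\begin{equation}\label{eq:dpp}
\E(\lambda,n+1)=\iint\big(K_n(x,x)K_n(y,y)-K_n(x,y)^2\big)\log\frac1{|x-y|}\dss .
\end{equation}

Beltr\'an, Delgado, Fern\'andez and S\'anchez--Lara \cite[Th.~2]{BDFS} determined this quantity up to $o(n)$, and exactly when $\lambda=0$. For $\lambda=0$ they expand the kernel and evaluate trigonometric integrals. For $\lambda\neq0$ they start from uniform asymptotics of the polynomials, derive several bounds for the kernel, and cut the square into regions depending on $n$, with separate estimates according to the sign of $\lambda$.

There is a second known route. The process is a Jacobi $\beta$--ensemble with $\beta=2$, so its mean energy is obtained by differentiating Selberg's integral \cite{FW} with respect to $\beta$. Bufetov, Mkrtchyan, Shcherbina and Soshnikov \cite{BMSS} recall this principle. They also state, leaving the details to the reader, a centering constant for the energy of the Jacobi ensemble which, for $\beta=2$ and with each pair counted twice, gives the three terms of \cite{BDFS}. This route leads to an exact formula as well. Its difficulty lies in Selberg's theorem: an $(n+1)$--fold integral has to be evaluated for all $\beta$ near $2$, where the determinantal structure is lost.

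Here we show that the expansion used in \cite{BDFS} for $\lambda=0$ can be evaluated term by term for every $\lambda>-1/2$, using only the basic identities of the polynomials. We write $H_n=1+1/2+\cdots+1/n$ and $H_0=0$, and $\gamma$ denotes Euler's constant.

\begin{thm}\label{th:main}
For fixed $\lambda>-1/2$, as $n\to\infty$,
\begin{multline*}
\E(\lambda,n+1)=(n+1)^2\log2-(n+1)\log(n+1)+(1-\gamma-2\log2)n\\
+\Big(\lambda^2-\frac14\Big)\log n+O(1),
\end{multline*}
where the implied constant may depend on $\lambda$. For $\lambda=0$ and every $n\geq1$,
\[
\E(0,n+1)=(n+1)^2\log2-\Big((n+1)\log2+\frac34H_n+nH_{2n-1}+\frac{H_{2n}}2-n+\frac12\Big).
\]
\end{thm}

This contains all the assertions of \cite[Th.~2]{BDFS}. Together with the known energy of $n+1$ Fekete points (\cite[Th.~1]{BDFS}, \cite[Th.~1.4]{Br}), it shows that the process exceeds the minimum by $(1-\gamma)n+\lambda^2\log n+O(1)$ on average. In particular, the Chebyshev process does better than the process with any fixed $\lambda\neq0$ once $n$ is large.

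Since the logarithmic term could also be extracted from Selberg's formula, the contribution of this note is the proof. Expanding \eqref{eq:dpp} produces two integrals for each pair of indices $m<k$. One of them is a rational function of $k$ and $m$ (Proposition \ref{prop:X}). The other does not depend on $m$, and its increments in $k$ are rational (Proposition \ref{prop:D}). To our knowledge these two evaluations are new for general $\lambda$; for $\lambda=0$ they appear in \cite[Sec.~4]{BDFS}. Related integrals have been computed by other methods: see \cite{BDMS} for the potential of $p_k^2\,d\sigma$, and \cite{CDY} for the energy of the mean density in the Hermite and square Laguerre ensembles.

\section{Basic integral formulas}

We use four classical identities, which are the orthonormal versions of \cite[(4.7.17), Th.~3.2.2, (4.7.5), (4.7.27)]{Sz}. Put $b_k=2(k+\lambda)$ and define $a_k>0$ by
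\[
a_1^2=\frac1{2\lambda+2},\qquad a_k^2=\frac{k(k+2\lambda-1)}{4(k+\lambda)(k+\lambda-1)}\quad(k\geq2).
\]
Then, for $k\geq1$,
\begin{gather}
xp_k=a_{k+1}p_{k+1}+a_kp_{k-1},\label{eq:rec}\\
K_{k-1}(x,y)=a_k\,\frac{p_k(x)p_{k-1}(y)-p_k(y)p_{k-1}(x)}{x-y},\label{eq:CD}\\
\big((1-x^2)p_k'w\big)'=-k(k+2\lambda)p_kw,\label{eq:ode}\\
(1-x^2)p_k'=-kxp_k+a_kb_kp_{k-1}=(k+2\lambda)xp_k-a_{k+1}b_kp_{k+1}.\label{eq:der}
\end{gather}
The case $\lambda=0$ is included by continuity, and \eqref{eq:ode} is trivially true for $k=0$.

For polynomials $f,g$ we define
\begin{align*}
I(f,g)&=\iint f(x)g(y)\log\frac1{|x-y|}\dss,\\
B(f,g)&=\frac12\iint\frac{f(x)g(y)-f(y)g(x)}{x-y}\dss .
\end{align*}
The first integral converges absolutely by H\"older's inequality, since $w\in L^q(-1,1)$ for some $q>1$. The second is the integral of a polynomial. Both forms are bilinear, $I$ is symmetric and $B$ is antisymmetric. When the kernels in \eqref{eq:dpp} are expanded, the terms with equal indices cancel and there remains
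\begin{equation}\label{eq:pairs}
\E(\lambda,n+1)=2\sum_{0\leq m<k\leq n}(D_{k,m}-X_{k,m}),
\end{equation}
where
\[
D_{k,m}=I(p_k^2,p_m^2),\qquad X_{k,m}=I(p_kp_m,p_kp_m).
\]
As in the theory of Slater determinants, we call these the direct and the exchange integrals.

The next lemma removes the logarithm. Its proof, an integration by parts followed by symmetrization, is the device behind the loop equations of random matrix theory, see for example \cite{Jo}.

\begin{lem}\label{lem:parts}
Let $F,f,g$ be polynomials such that $(Fw)'=fw$ in $(-1,1)$ and $Fw\to0$ at $\pm1$. Then $I(f,g)=B(F,g)$.
\end{lem}
\begin{proof}
Let $0<\varepsilon<1$. Integrating by parts in $x$, and then averaging with the integral in which $x$ and $y$ are interchanged, we get
\begin{multline*}
\iint f(x)g(y)\log\frac1{\sqrt{(x-y)^2+\varepsilon^2}}\dss
=\iint\frac{(x-y)F(x)g(y)}{(x-y)^2+\varepsilon^2}\dss\\
=\frac12\iint\frac{(x-y)^2}{(x-y)^2+\varepsilon^2}\;\frac{F(x)g(y)-F(y)g(x)}{x-y}\dss .
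\end{multline*}
The logarithm is at most $\big|\log|x-y|\big|+\log3$ in absolute value, and the last integrand is uniformly bounded. Dominated convergence as $\varepsilon\to0$ gives the claim.
\end{proof}

The values of $B$ that we need come from orthogonality.

\begin{lem}\label{lem:B}
Let $k\geq1$ and let $f,g$ be polynomials. Then:
\begin{itemize}
\item[(i)] $B(fp_k,gp_k)=0$ if $\deg f+\deg g\leq2k$.
\item[(ii)] $B(p_kp_m,p_{k-1}p_m)=1/(2a_k)$ if $0\leq m<k$.
\item[(iii)] $B(f,p_k^2)=0$ if $\deg f\leq2k$.
\item[(iv)] $B(p_kp_{k-1},1)=1/(2a_k)$ and $B(xp_k^2,1)=1$.
\end{itemize}
\end{lem}
\begin{proof}
In (i) the integrand is $p_k(x)p_k(y)$ times a polynomial of total degree less than $2k$. Each monomial of that polynomial has degree less than $k$ in one of the variables, so it contributes $0$. In (ii) the integrand is $p_m(x)p_m(y)K_{k-1}(x,y)/a_k$ by \eqref{eq:CD}, and its integral is $1/a_k$.

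For the other two items, the definition of $B$ gives, for any polynomials $f,g,h$,
\[
B(fh,g)-B(f,gh)=\iint\frac{h(x)-h(y)}{x-y}f(x)g(y)\dss .
\]
The right--hand side vanishes if $\deg h\leq k$ and one of $f,g$ equals $p_k$. Hence
\[
B(f,p_k^2)=B(fp_k,p_k),\qquad B(p_kp_{k-1},1)=B(p_k,p_{k-1}),
\]
and these are evaluated by (i) and by (ii) with $m=0$. Finally, the choice $f=p_k^2$, $g=1$, $h=x$ gives $B(xp_k^2,1)=B(p_k^2,x)+1$, which is $1$ by (iii).
\end{proof}

\section{The exchange and direct integrals}

In view of Lemma \ref{lem:parts}, each of the two computations starts by writing down a primitive.

\subsection{The value of $X_{k,m}$}

\begin{prop}\label{prop:X}
For $\lambda>-1/2$ and $0\leq m<k$,
\[
2X_{k,m}=\frac1{k-m}+\frac1{k+m+2\lambda}.
\]
\end{prop}
\begin{proof}
Let $W=(1-x^2)(p_kp_m'-p_k'p_m)$ be the Wronskian of Sturm--Liouville theory. Then $Ww\to0$ at $\pm1$, and \eqref{eq:ode} gives
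\[
(Ww)'=(k-m)(k+m+2\lambda)\,p_kp_mw.
\]
By \eqref{eq:der} we have $W=hp_k-a_kb_kp_{k-1}p_m$, where $h=(1-x^2)p_m'+kxp_m$ has degree at most $m+1$. From Lemma \ref{lem:parts} and items (i) and (ii) of Lemma \ref{lem:B},
\[
(k-m)(k+m+2\lambda)X_{k,m}=B(W,p_kp_m)=a_kb_k\,B(p_kp_m,p_{k-1}p_m)=\frac{b_k}2.
\]
The numbers $k-m$ and $k+m+2\lambda$ are positive and add up to $b_k$, so the result follows.
\end{proof}

\subsection{The value of $D_{k,m}$}

\begin{prop}\label{prop:D}
For $\lambda>-1/2$ and $0\leq m<k$,
\[
2D_{k,m}=2\log2+\lambda(\lambda-1)r_k,\qquad
r_k=\sum_{j>k}\frac{2j+2\lambda-1}{j(j+\lambda)(j+\lambda-1)(j+2\lambda-1)}.
\]
\end{prop}

We need a primitive of $(p_k^2-p_{k-1}^2)w$. For Legendre polynomials it is given by a classical formula of Hargreaves, see \cite[Ch.~XV]{WW}, and the following is the Gegenbauer version.

\begin{lem}\label{lem:F}
Let $F_1=x^3-x$ and, for $k\geq2$,
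\[
F_k=\frac{xp_k^2}{b_k}+\frac{xp_{k-1}^2}{b_{k-1}}-\Big(\frac1{b_k}+\frac1{b_{k-1}}\Big)\frac{p_kp_{k-1}}{2a_k}.
\]
Then, for all $k\geq1$, $(F_kw)'=(p_k^2-p_{k-1}^2)w$ in $(-1,1)$ and $F_kw\to0$ at $\pm1$.
\end{lem}
\begin{proof}
Note that $(1-x^2)w'=(1-2\lambda)xw$. Thus $(F_1w)'=((2\lambda+2)x^2-1)w=(p_1^2-1)w$. For $k\geq2$ put $u=p_k\sqrt w$ and $v=p_{k-1}\sqrt w$. By \eqref{eq:der},
\[
(1-x^2)u'=-\tfrac12(b_k-1)xu+a_kb_kv,\qquad (1-x^2)v'=\tfrac12(b_k-1)xv-a_kb_{k-1}u.
\]
Since $b_k=b_{k-1}+2$, the product rule yields
\begin{align*}
(1-x^2)(xu^2)'&=(1-b_kx^2)u^2+2a_kb_k\,xuv,\\
(1-x^2)(xv^2)'&=(1+b_{k-1}x^2)v^2-2a_kb_{k-1}\,xuv,\\
(1-x^2)(uv)'&=a_k(b_kv^2-b_{k-1}u^2).
\end{align*}
Add these lines with the coefficients that define $F_k$. The terms in $xuv$ cancel and the right--hand side becomes $(1-x^2)(u^2-v^2)$, which proves the formula for the derivative. Finally, $p_k$ has the parity of $k$, so $F_kw$ is odd. Its limits at $\pm1$ are therefore $\pm\frac12\int(p_k^2-p_{k-1}^2)\,d\sigma=0$.
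\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:D}]
If $1\leq m<k$, then $\deg F_m\leq2m+1<2k$. By Lemmas \ref{lem:parts} and \ref{lem:F} and Lemma \ref{lem:B}(iii),
\[
D_{k,m}-D_{k,m-1}=I(p_m^2-p_{m-1}^2,p_k^2)=B(F_m,p_k^2)=0.
\]
Hence $D_{k,m}=D_{k,0}$ for all $m<k$. In the same way, for $j\geq2$, Lemma \ref{lem:B}(iv) gives
\begin{align*}
D_{j,0}-D_{j-1,0}=B(F_j,1)&=\Big(\frac1{b_j}+\frac1{b_{j-1}}\Big)\Big(1-\frac1{4a_j^2}\Big)\\
&=\frac{2j+2\lambda-1}{2(j+\lambda)(j+\lambda-1)}\cdot\frac{\lambda(1-\lambda)}{j(j+2\lambda-1)}.
\end{align*}
We sum over $j>k$ and use that $D_{j,0}\to\log2$, which is Lemma \ref{lem:limit} below.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

Substituting Propositions \ref{prop:X} and \ref{prop:D} in \eqref{eq:pairs} we obtain, for all $\lambda>-1/2$ and $n\geq1$,
\begin{equation}\label{eq:exact}
\E(\lambda,n+1)=\sum_{k=1}^n\Big(2k\log2+\lambda(\lambda-1)kr_k-H_k-\sum_{m=0}^{k-1}\frac1{k+m+2\lambda}\Big).
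\end{equation}

\subsection{The exact value for $\lambda=0$}

In this case the $k$--th term of \eqref{eq:exact} is $2k\log2-H_{2k}-1/(2k)$. Let $S_k=\frac34H_k+(k+\frac12)H_{2k}-k$. Then $S_0=0$ and
\[
S_k-S_{k-1}=\frac3{4k}+H_{2k}+\Big(k-\frac12\Big)\Big(\frac1{2k-1}+\frac1{2k}\Big)-1=H_{2k}+\frac1{2k}.
\]
Therefore $\E(0,n+1)=n(n+1)\log2-S_n$. This is the formula in the theorem, because $nH_{2n}=nH_{2n-1}+\frac12$.

\subsection{The asymptotics for $\lambda>-1/2$}

The terms of the series $r_k$ are $2j^{-3}+O(j^{-4})$, so $kr_k=1/k+O(k^{-2})$. By the midpoint rule for $\int dt/t$, as $k\to\infty$,
\[
\sum_{m=0}^{k-1}\frac1{k+m+2\lambda}=\log\frac{2k+2\lambda-1/2}{k+2\lambda-1/2}+O(k^{-2})=\log2+\frac{1/4-\lambda}k+O(k^{-2}).
\]
The $k$--th term of \eqref{eq:exact} is thus $(2k-1)\log2-H_k+(\lambda^2-1/4)/k+O(k^{-2})$. Since $\sum_{k=1}^nH_k=(n+1)H_n-n$, we conclude that
\[
\E(\lambda,n+1)=n^2\log2-(n+1)H_n+n+\Big(\lambda^2-\frac14\Big)\log n+O(1).
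\]
The theorem follows on writing $n^2=(n+1)^2-2n-1$ and $H_n=\log(n+1)+\gamma+O(1/n)$.\qed

\appendix
\section{An auxiliary result}

Let $d\mu=dx/(\pi\sqrt{1-x^2})$ be the equilibrium measure of $[-1,1]$. Its potential is constant on the interval \cite[Ch.~I]{ST}:
\begin{equation}\label{eq:robin}
\int\log\frac1{|x-y|}\,d\mu(x)=\log2,\qquad y\in[-1,1].
\end{equation}
The limit used in Proposition \ref{prop:D} comes from \eqref{eq:robin} and the weak convergence of $p_k^2\,d\sigma$ to $d\mu$. The latter is standard \cite{Ne}, and we include its short proof.

\begin{lem}\label{lem:limit}
For fixed $\lambda>-1/2$, $D_{k,0}\to\log2$ as $k\to\infty$.
\end{lem}
\begin{proof}
Fix $j\geq0$ and let $k>j$. Applying \eqref{eq:rec} $j$ times expresses $\int x^jp_k^2\,d\sigma$ as a sum over the walks of $j$ steps $\pm1$ from $k$ to $k$. Each walk contributes a product of $j$ coefficients $a_i$ with $|i-k|\leq j$. Since $a_i\to1/2$, the sum tends to the constant term of $\big((z+z^{-1})/2\big)^j$, which is
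\[
\frac1\pi\int_0^\pi\cos^j\theta\,d\theta=\int x^j\,d\mu .
\]
By Weierstrass' theorem, the probability measures $p_k^2\,d\sigma$ converge weakly to $d\mu$.

The function $V(x)=-\int\log|x-y|\,d\sigma(y)$ is continuous, because $w\in L^q(-1,1)$ for some $q>1$ and $\log|t|$ belongs locally to $L^{q/(q-1)}$. Hence $D_{k,0}=\int Vp_k^2\,d\sigma\to\int V\,d\mu$, and this equals $\log2$ by Fubini's theorem and \eqref{eq:robin}.
\end{proof}

\end{document}
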